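# Block conditions for proximal algorithms for equilibrium problems on the dual of a Banach space, and the failure of the Brézis–Lions criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the anchored and relaxed proximal algorithm of Chen, Cho and Wan for a solvable monotone equilibrium problem whose bifunction is defined on the dual of a uniformly convex and uniformly smooth Banach space. Their parameter assumptions are replaced by two weaker conditions on sums over blocks of indices. Under these conditions the iterates converge strongly if the anchor weights are not summable. They converge weakly if the weights are summable and the duality mapping is weakly sequentially continuous. For bounded step sizes and summable anchor weights, the first condition is necessary for convergence in all such spaces. Given the first condition, the second is necessary too. In particular, for every sequence of step sizes tending to zero, the proximal point algorithm fails for some skew linear operator in a renorming of $\ell_2$ that is arbitrarily close to the Hilbert norm and has a weakly sequentially continuous duality mapping.

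**Mathematics Subject Classification:** 47H05; 47J25; 46B03; 65J15.

**Keywords:** equilibrium problem, proximal point algorithm, step sizes, strong and weak convergence, sunny generalized nonexpansive retraction

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Let $C\subset E$ be nonempty and closed, with $J(C)$ closed and convex, and let $f:J(C)\times J(C)\to\mathbb R$. Takahashi and Zembayashi [1] introduced the following version of the equilibrium problem of Blum and Oettli [2]: find $\bar x\in C$ with
$$f(J\bar x,Jy)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(f)$. For monotone $f$, Chen, Cho and Wan [3] studied the algorithm
$$\begin{cases}x_0\in C,\\ u_n\in C,\quad f(Ju_n,Jy)+\frac1{r_n}\langle u_n-x_n,Jy-Ju_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)u_n\big),\end{cases}\tag{1.2}$$
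where $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$, under the assumptions
$$\sum_n\alpha_n<\infty,\qquad\liminf_n\beta_n(1-\beta_n)>0,\qquad\liminf_nr_n>0.\tag{1.3}$$
They showed that the retractions of $x_n$ onto $EP(f)$ converge strongly, and that $x_n$ converges weakly to the same limit when $J$ is weakly sequentially continuous.

For $\alpha_n=\beta_n=0$ in a Hilbert space, (1.2) is the proximal point algorithm. Rockafellar [4] proved weak convergence when $\inf r_n>0$, and Brézis and Lions [5] showed that $\sum r_n^2=\infty$ is enough. Their criterion has recently been extended to Hadamard spaces [6] and to stochastic iterations [7]. In Banach spaces there are weak convergence theorems for this kind of resolvent by Kamimura, Kohsaka and Takahashi [8] and by Ibaraki and Takahashi [9], Halpern-type theorems such as those in [10, 11], and a general Bregman framework due to Bùi and Combettes [12]. To our knowledge, the available results of this kind for general monotone problems keep the step sizes away from zero, or even let them tend to infinity.

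This paper asks how far (1.3) can be relaxed. Put
$$\lambda_n=1-\beta_n,\qquad\rho_n=\min\{1,r_n\},$$
and consider the following conditions.

**(B1)** There are $\delta,L>0$ and a partition of $\mathbb Z_+$ into consecutive finite intervals $I_0,I_1,\dots$ such that
$$\sum_{n\in I_j}\lambda_n\rho_n^2\ge\delta,\qquad\sum_{n\in I_j}\lambda_n\rho_n\le L,\quad\forall j.$$

**(B2)** For this partition, $\sum_{n\in I_j}\alpha_n\to0$ as $j\to\infty$.

Assumption (1.3) is a special case in which all blocks but the first are singletons. We prove that both conclusions of [3] hold under (B1) and (B2), and that the convergence is strong when $\sum\alpha_n=\infty$.

We then show that the conditions are sharp for convergence in all spaces with weakly sequentially continuous $J$. Condition (B1) is necessary when $\{r_n\}$ is bounded and $\{\alpha_n\}$ is summable. Condition (B2) is necessary whenever (B1) holds. Both are necessary, with no further restriction, when $\liminf r_n>0$. Since (B1) fails whenever $r_n\to0$, the Brézis–Lions theorem does not extend to these spaces. The last section illustrates the conditions and shows that the boundedness restriction cannot simply be dropped.

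The counterexample is the main part of the work. Orbits that keep moving into new coordinates are familiar from the examples of Güler [13] and Hundal [14], and resonant transfer of energy between frequencies from Hamiltonian dynamics, as in [15]. Here such a transfer is produced by a small change of the norm, obtained from Wells's extension theorem [16, 17].

## 2 Preliminaries

Throughout, $E$ and $C$ are as above, and $\rightharpoonup$ denotes weak convergence. The mapping $J:E\to E^*$ is a strictly monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We call $J$ *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$. This is the property used in the proof of [3, Theorem 3.2].

Let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, the function $\phi(\cdot,y)$ is convex with gradient $2(Jx-Jy)$ at $x$, and
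$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$

The bifunction is always assumed to satisfy the following conditions, for all $v,v',w\in J(C)$:

(A1) $f(v,v)=0$;

(A2) $f(v,w)+f(w,v)\le0$;

(A3) $\limsup_{t\to0^+}f(v+t(v'-v),w)\le f(v,w)$;

(A4) $f(v,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** (see [18]) *If $\{x_n\},\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$. Equivalently, for each bounded set and each $\varepsilon>0$ there is $K_\varepsilon$ such that $\|x-y\|\le\varepsilon+K_\varepsilon\phi(x,y)$ on that set.*

**Lemma 2.2.** (see [1] and [3, Lemmas 2.3, 2.4]) *For $r>0$ and $x\in E$ there is exactly one $u=T_rx\in C$ with $f(Ju,Jy)+\frac1r\langle u-x,Jy-Ju\rangle\ge0$ for all $y\in C$. The set $J(EP(f))$ is closed and convex.*

**Lemma 2.3.** (see [19, 20]) *If $EP(f)\neq\emptyset$, there is a unique sunny generalized nonexpansive retraction $R$ of $E$ onto $EP(f)$. For $x\in E$ and $p\in EP(f)$,*
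$$\langle x-Rx,Jp-JRx\rangle\le0,\qquad\phi(x,Rx)+\phi(Rx,p)\le\phi(x,p).$$

**Definition 2.1.** Let $\Gamma$ be the set of pairs $(q,g)\in C\times E$ such that $f(Jq,w)\ge\langle g,w-Jq\rangle$ for all $w\in J(C)$.

Thus $(T_rx,(x-T_rx)/r)\in\Gamma$, and $(p,0)\in\Gamma$ exactly when $p\in EP(f)$.

**Lemma 2.4.** (1) *If $(q,g)\in\Gamma$ and $u=T_rx$, then*
$$\phi(x,u)+\phi(u,q)\le\phi(x,q)+2r\|g\|\,\|Ju-Jq\|.$$
(2) *If $(q_j,g_j)\in\Gamma$, $g_j\to0$ and $Jq_j\rightharpoonup v$, then $v\in J(EP(f))$.*

*Proof.* (1) Add the defining inequalities for $(q,g)$ at $w=Ju$ and for $(u,(x-u)/r)$ at $w=Jq$. By (A2), $\langle x-u,Ju-Jq\rangle\ge r\langle g,Ju-Jq\rangle$. Now use (2.1).

(2) We have $v\in J(C)$. For $w\in J(C)$, (A2) gives $f(w,Jq_j)\le\|g_j\|\|w-Jq_j\|\to0$, so $f(w,v)\le0$ by (A4). For $w_t=v+t(w-v)$ with $0<t<1$, it follows that
$$0=f(w_t,w_t)\le tf(w_t,w)+(1-t)f(w_t,v)\le tf(w_t,w).$$
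Hence $f(v,w)\ge0$ by (A3). □

The next lemma is the case of zero function values in Wells's theorem. Its hypotheses imply condition $(W^{1,1})$ of [17, Theorem 3.4] with constant $5M$.

**Lemma 2.5.** (see [16, 17]) *Let $S$ be a subset of a Hilbert space $V$, and let $b:S\to V$ satisfy*
$$|b(x)-b(y)|\le M|x-y|,\qquad|\langle b(y),x-y\rangle|\le M|x-y|^2,\quad\forall x,y\in S.$$
*Then there is a differentiable $G:V\to\mathbb R$ with $G=0$ and $\nabla G=b$ on $S$, and with $\operatorname{Lip}(\nabla G)\le5M$.*

## 3 Main results

We first prove convergence under the block conditions, and then turn to their necessity.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be closed with $J(C)$ closed and convex. Let $f$ satisfy (A1)–(A4) with $EP(f)\ne\emptyset$. Let $\{x_n\}$ be given by (1.2), and assume (B1) and (B2). Then every weak cluster point of $\{Jx_n\}$ lies in $J(EP(f))$, and $\{Rx_n\}$ converges strongly to some $\omega\in EP(f)$. Moreover:*

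(1) *if $\sum\alpha_n<\infty$ and $J$ is weakly sequentially continuous, then $x_n\rightharpoonup\omega$;*

(2) *if $\sum\alpha_n=\infty$, then $\omega=Rx_0$ and $x_n\to\omega$ strongly, with no further assumption on $J$.*

*Proof.* Write $I_j=\{m_j,\dots,m_{j+1}-1\}$, and put
$$y_n=\beta_nx_n+\lambda_nu_n,\quad D_n=\lambda_n\phi(x_n,u_n),\quad d_j=\sum_{n\in I_j}D_n,\quad a_j=\sum_{n\in I_j}\alpha_n.$$
For $p\in EP(f)$, Lemma 2.4(1) and convexity give
$$\phi(y_n,p)\le\phi(x_n,p)-D_n,\qquad\phi(x_{n+1},p)\le\alpha_n\phi(x_0,p)+(1-\alpha_n)\phi(y_n,p).\tag{3.1}$$
Hence $\phi(u_n,p)\le\phi(x_n,p)\le\phi(x_0,p)$, and $\{x_n\},\{u_n\},\{y_n\}$ are bounded. Below, $M$ denotes a sufficiently large constant independent of the indices.

**Step 1.** We claim the following. *If $j\to\infty$ along a subsequence on which $d_{j-1}+d_j\to0$, and $m_j\le n(j)\le m_{j+1}$, then all weak cluster points of $\{Jx_{n(j)}\}$ lie in $J(EP(f))$.*

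Let $c=\delta/(2L)$. The indices of $I_{j-1}$ with $\rho_n<c$ contribute at most $\delta/2$ to $\sum\lambda_n\rho_n^2$. So the sum of $\lambda_n$ over the other indices of $I_{j-1}$ is at least $\delta/2$. Therefore some $k=k(j)\in I_{j-1}$ satisfies
$$r_k\ge c,\qquad\phi(x_k,u_k)\le2d_{j-1}/\delta.$$
Put $q_j=u_k$ and $g_j=(x_k-u_k)/r_k$. Then $(q_j,g_j)\in\Gamma$, and $g_j\to0$ by Lemma 2.1.

Fix $\varepsilon>0$ and let $k\le n<m_{j+1}$. If $r_n\le1$, Lemma 2.4(1) gives
$$\phi(y_n,q_j)\le\phi(x_n,q_j)+M\lambda_n\rho_n\|g_j\|.$$
If $r_n>1$, then $\rho_n=1$. Since $\phi(\cdot,q_j)$ is Lipschitz on bounded sets, uniformly in $j$, Lemma 2.1 gives
$$\phi(y_n,q_j)\le\phi(x_n,q_j)+M\lambda_n\|x_n-u_n\|\le\phi(x_n,q_j)+M(\lambda_n\rho_n\varepsilon+K_\varepsilon D_n).$$
In both cases $\phi(x_{n+1},q_j)\le\phi(y_n,q_j)+M\alpha_n$. Summing, we obtain
$$\phi(x_{n(j)},q_j)\le\frac{2d_{j-1}}\delta+M\big(2L(\|g_j\|+\varepsilon)+K_\varepsilon(d_{j-1}+d_j)+a_{j-1}+a_j\big).$$
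As $\varepsilon$ is arbitrary, $\phi(x_{n(j)},q_j)\to0$. Thus $Jx_{n(j)}-Jq_j\to0$, and Lemma 2.4(2) proves the claim.

**Step 2: the case $\sum\alpha_n<\infty$.** By (3.1), $\sum D_n<\infty$, so $d_j\to0$. Step 1 then shows that all weak cluster points of $\{Jx_n\}$ lie in $J(EP(f))$.

For $z_n=Rx_n$ we follow the argument of [3]. By Lemma 2.3, $\{z_n\}$ is bounded. By that lemma and (3.1), for $m>n$,
$$\phi(x_m,z_m)+\phi(z_m,z_n)\le\phi(x_m,z_n)\le\phi(x_n,z_n)+M\sum_{k\ge n}\alpha_k.$$
This shows first that $\phi(x_n,z_n)$ converges, and then that $\sup_{m>n}\phi(z_m,z_n)\to0$. By Lemma 2.1, $\{z_n\}$ is a Cauchy sequence. Its limit $\omega$ lies in the closed set $EP(f)$.

Suppose that $J$ is weakly sequentially continuous and $x_{n_i}\rightharpoonup x$. Then $Jx_{n_i}\rightharpoonup Jx$, so $x\in EP(f)$. Passing to the limit in $\langle x_{n_i}-z_{n_i},Jx-Jz_{n_i}\rangle\le0$ gives $\langle x-\omega,Jx-J\omega\rangle\le0$. Hence $x=\omega$, which proves (1).

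**Step 3: the case $\sum\alpha_n=\infty$.** Put $z=Rx_0$, $s_n=\phi(x_n,z)$ and $\theta_n=2\langle x_0-z,Jx_{n+1}-Jz\rangle$. As usual for Halpern iterations (compare [10]), the gradient inequality for $\phi(\cdot,z)$ and (3.1) give
$$s_{n+1}\le\phi(\alpha_nz+(1-\alpha_n)y_n,z)+\alpha_n\theta_n\le(1-\alpha_n)(s_n-D_n)+\alpha_n\theta_n.\tag{3.2}$$

We now use a block version of an idea of Maingé [21]. Fix $\varepsilon>0$. There is $\eta>0$ such that, for large $j$, the inequality $d_{j-1}+d_j<\eta$ implies $\theta_n\le\varepsilon$ for all $n\in I_j$. Otherwise Step 1 would produce $v\in J(EP(f))$ with $2\langle x_0-z,v-Jz\rangle\ge\varepsilon$, contrary to Lemma 2.3. Since $\{\theta_n\}$ is bounded, there is $M_\varepsilon$ with
$$\theta_n\le\varepsilon+M_\varepsilon(d_{j-1}+d_j),\quad n\in I_j,$$
for large $j$. Put $\pi_j=\prod_{n\in I_j}(1-\alpha_n)\ge1-a_j$. Iterating (3.2) over $I_j$ yields
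$$s_{m_{j+1}}-\varepsilon\le\pi_j(s_{m_j}-\varepsilon)-\pi_jd_j+M_\varepsilon a_j(d_{j-1}+d_j).$$
For large $j$ we have $\pi_j\ge3/4$ and $M_\varepsilon a_j\le1/4$. Hence $W_j=s_{m_j}-\varepsilon+d_{j-1}/2$ satisfies $W_{j+1}\le\pi_jW_j$. Every tail product of the $\pi_j$ is zero, so $\limsup s_{m_j}\le\varepsilon$.

Finally, $s_n\le s_{m_j}+Ma_j$ on $I_j$. Thus $s_n\to0$ and $x_n\to z$. Also $Jx_n\to Jz$, and $Rx_n\to z$ because $\phi(Rx_n,z)\le s_n$. □

In the next theorem, $|\cdot|$ is the Hilbert norm of $\ell_2$. The dual of a renorming of $\ell_2$ is identified with $\ell_2$ through the inner product.

**Theorem 3.2.** *Suppose that one of the following holds:*

(a) $\sum\lambda_n\rho_n<\infty$;

(b) *$\sum\lambda_n\rho_n=\infty$, $\sup r_n<\infty$, $\sum\alpha_n<\infty$, and (B1) fails.*

*Let $0<\varepsilon<1$. Then there are a space $E=(\ell_2,\|\cdot\|)$, a bounded skew linear operator $A:E^*\to E$ and a point $x_0\in E$ with the following properties.*

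(1) *$E$ is uniformly convex and uniformly smooth, $J$ is weakly sequentially continuous, and $(1-\varepsilon)|x|^2\le\|x\|^2\le(1+\varepsilon)|x|^2$.*

(2) *For $C=E$ and $f(v,w)=\langle Av,w\rangle$, conditions (A1)–(A4) hold and $0\in EP(f)$, but the sequence (1.2) does not converge weakly to a point of $EP(f)$. In case (b) it does not converge weakly at all.*

*Proof.* For such an $f$, conditions (A1)–(A4) are immediate, $EP(f)=\{x:AJx=0\}$, and $u_n$ is the unique solution of
$$u_n+r_nAJu_n=x_n.\tag{3.3}$$
Complex Hilbert spaces are regarded as real ones throughout.

In case (a), take complex $\ell_2$ with its usual norm, $|x_0|=1$, and $Av=\mathrm i\kappa v$ with $0<\kappa\le1$. Then $EP(f)=\{0\}$, $|x_n|\le1$, and
$$|x_{n+1}-x_0|\le|x_n-x_0|+\lambda_n\min\{1,\kappa r_n\}.$$
By dominated convergence, $\sum\lambda_n\min\{1,\kappa r_n\}\le1/2$ for small $\kappa$. So $\{x_n\}$ does not converge weakly to $0$.

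Now assume (b). The orbit will move from one finite-dimensional space to the next. It will oscillate quickly only during long periods in which nearly all the time is spent on very small steps. In each such period it will visit one fixed plane.

Let $K$ be a large number, depending only on $\varepsilon$. All constants implicit in $O(\cdot)$, and the positive constants $c,c'$, are absolute. Multiplying all $r_n$ by a positive number and dividing $A$ by it changes neither (3.3) nor the hypotheses. We may therefore assume that $r_n\le1/K$. Put
$$h_n=\lambda_nr_n,\qquad t_n=\sum_{k<n}h_k,$$
so that $t_n\to\infty$.

**Step 1: a partition of time.** For all $L\ge1$ and $\delta>0$ there are arbitrarily large $\tau$ with
$$\sum_{|t_n-\tau|\le L}h_nr_n<\delta.$$
Indeed, suppose that the reverse inequality holds for all $\tau\ge T$. Grouping the $t_n$ into the intervals $[0,T+3L)$ and $[T+3jL,T+3(j+1)L)$, $j\ge1$, would then give (B1).

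Choose $n_0$ with $\sum_{n\ge n_0}\alpha_n\le1/K$. Put $s_0=t_{n_0}$ and $K_k=2^kK$ for $k\ge1$. Choose $\tau_1\ge s_0+10K_1$ and $\tau_{k+1}\ge\tau_k+10K_{k+1}$ such that
$$\sum_{|t_n-\tau_k|\le K_k^7}h_nr_n\le1/K_k.\tag{3.4}$$

Call $[\tau_k-K_k/2,\tau_k+K_k/2]$ the $k$th *central stage*. Cut each gap between consecutive central stages at its midpoint. Each resulting piece, and also the initial piece $[s_0,\tau_1-K_1/2]$, adjoins exactly one central stage, say the $k$th. If the piece has length $H$, divide it into stages of lengths
$$H/2,\ H/4,\ \dots,\ H/2^m,\ H/2^m,\qquad\text{where }K_k\le H/2^m<2K_k,$$
listed towards the central stage. These stages and the central one are said to *belong to $k$*.

Enumerate all stages from left to right as $[s_j,s_{j+1}]$, $j\ge0$, with lengths $\ell_j$. If stage $j$ belongs to $k$, set
$$\nu_j=(K_k/\ell_j)^{2/3}\le1,\qquad N_j=\nu_j\ell_j=K_k^{2/3}\ell_j^{1/3}\ge K.$$
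Then $1/2\le\nu_{j+1}/\nu_j\le2$, and $\nu_j=1$ on central stages. By taking $\tau_1$ large we also arrange that $\nu_0s_0\le1/K$.

For $j\ge1$ let $n_j$ be the first index with $t_{n_j}\ge s_j$, so that $t_{n_j}\le s_j+1$. For $j\ge0$ put
$$\sigma_j=\sum_{n_j\le n<n_{j+1}}(\alpha_n+\nu_j^2h_nr_n).$$
We claim that
$$\sum_j1/N_j=O(1/K),\qquad\sum_j\sigma_j=O(1/K).\tag{3.5}$$
The first estimate is a geometric sum for each $k$. For the second, note that a stage belonging to $k$ lies within distance $3\ell_j$ of $\tau_k$. By (3.4), those with $3\ell_j\le K_k^7$ contribute at most $1/K_k$ in total to the terms $\nu_j^2h_nr_n$. Each other stage belonging to $k$ contributes at most $2\nu_j^2\ell_j=2K_k^{4/3}\ell_j^{-1/3}$, and these numbers sum to $O(1/K_k)$. This proves (3.5).

**Step 2: the operator.** Choose integers $M_j\ge s_{j+1}+1$. Let $Y_j=\mathbb C^{M_j}$ and $Z=\mathbb C$, and form the Hilbert sum
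$$Y=Z\oplus Y_0\oplus Y_1\oplus\cdots.$$
Let $A$ be multiplication by $\mathrm i$ on $Z$. On $Y_j$ let it be diagonal, with entries $\mathrm i\nu_j(1+m/M_j)$ for $0\le m<M_j$. Then $A$ is skew and has norm at most $2$.

Define unit vectors $\psi_j(t)=e^{-tA}M_j^{-1/2}(1,\dots,1)\in Y_j$. If $0<|t-s|\le M_j$ and $\xi=\nu_j|t-s|$, then
$$|\langle\psi_j(t),\psi_j(s)\rangle|\le\pi/\xi,\qquad\langle\psi_j(t),\psi_j(s)\rangle\le1-c\min\{1,\xi\}^2.\tag{3.6}$$
To see this, note that the inner product is the mean of the numbers $\cos(\xi(1+m/M_j))$. Summing a geometric series bounds its modulus by $1/(M_j\sin(\xi/2M_j))\le\pi/\xi$. This also gives the second estimate for $\xi\ge4$. For $\xi\le4$, at least half of the angles lie in $[\xi,3\xi/2]\subset[0,6]$, and on $[0,6]$ the function $1-\cos\theta$ dominates a positive multiple of $\theta^2$.

Let $V_j=Y_j\oplus Y_{j+1}\oplus Z$ if stage $j$ is central, and $V_j=Y_j\oplus Y_{j+1}$ otherwise. On $V_j$, the operators $A$ and $A^{-1}$ have norms at most $4\nu_j$ and $2/\nu_j$, respectively. Let $P_j$ and $\Pi$ be the orthogonal projections of $Y$ onto $V_j$ and $Z^\perp$. Let $\Theta_j$ be the closed middle third of stage $j$, and put
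$$\Omega_j=\{y\in V_j:|y|<2,\ \langle y,\psi_m(t)\rangle>1/4\text{ for some }m\in\{j,j+1\},\ t\in\Theta_j\}.$$

We shall construct $p_n,q_n\in Y$ and functions $G_j:V_j\to\mathbb R$ such that
$$G_j=0\text{ and }\nabla G_j=0\text{ outside }\Omega_j,\qquad\operatorname{Lip}(\nabla G_j)=O(1/N_j).\tag{3.7}$$
Start with $p_0=\psi_0(0)$. For $n_j\le n<n_{j+1}$ the recursion is
$$q_n+r_nA\big(q_n+\nabla G_j(P_jq_n)\big)=p_n,\qquad p_{n+1}=\alpha_np_0+(1-\alpha_n)(\beta_np_n+\lambda_nq_n).\tag{3.8}$$
For $n<n_0$ we use (3.8) without the gradient term. The equation for $q_n$ is uniquely solvable by the contraction principle, since $r_n\le1/K$. Put
$$\Delta_j=|p_{n_j}-\psi_j(t_{n_j})|.$$

In the initial segment all points lie in the unit ball of $Y_0$, and $|p_n-p_0|\le2\nu_0t_n$. Since $\nu_0s_0\le1/K$, it follows that
$$\Delta_0=O(1/K),\qquad|q_n-\psi_0(t_n)|=O(1/K)\quad(n<n_0).\tag{3.9}$$

**Step 3: construction of $G_j$.** Assume that $p_{n_j}$ has been constructed, that it has no component in $Y_m$ for $m>j$, and that $\Delta_j\le\eta$. Here $\eta\le1/2$ is a small absolute constant. In this step and the next we write $\nu,\ell,N$ for $\nu_j,\ell_j,N_j$.

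Fix, once and for all, a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/3]$, equals $\pi/4$ at $1/2$, and equals $\pi/2$ on $[2/3,\infty)$. Put $\theta(t)=\vartheta((t-s_j)/\ell)$. Let $\zeta=\frac14\sin2\theta$ if the stage is central, and $\zeta=0$ otherwise. Define
$$c_1=\cos\theta\cos\zeta,\qquad c_2=\sin\theta\cos\zeta,\qquad c_3=\sin\zeta,\qquad\chi_j=c_1\psi_j+c_2\psi_{j+1}.$$
The $c_i$ are nonnegative, $\sum c_i^2=1$, and $\max\{c_1,c_2\}>2/3$. Their first and second derivatives are $O(1/\ell)$ and $O(1/\ell^2)$, and vanish outside $\Theta_j$.

Let $w=P_jp_{n_j}$, so that $\big||w|-1\big|\le|w-\psi_j(t_{n_j})|\le\Delta_j$. In a central stage choose a unit vector $e\in Z$ orthogonal to $w$. Otherwise put $e=0$. Let $w(t)$ and $e(t)$ be the images of $w$ and $e$ under $e^{-(t-t_{n_j})A}$. For $t\in[s_j,s_{j+1}+1]$ define
$$\gamma(t)=c_1w(t)+|w|\big(c_2\psi_{j+1}(t)+c_3e(t)\big),$$
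$$b(t)=-A^{-1}\Big(c_1'w(t)+|w|\big(c_2'\psi_{j+1}(t)+c_3'e(t)\big)\Big).$$
The vectors $w(t),\psi_{j+1}(t),e(t)$ are mutually orthogonal, so $|\gamma(t)|=|w|$. Differentiation gives
$$\gamma'=-A(\gamma+b),\qquad|b|=O(1/N),\qquad|b'|=O(\nu/N),\qquad|\gamma''|=O(\nu^2).\tag{3.10}$$
Since $A$ is skew, $\langle\gamma+b,\gamma'\rangle=0$. Since $|\gamma|$ is constant, $\langle\gamma,\gamma'\rangle=0$. Hence $\langle b,\gamma'\rangle=0$. Furthermore,
$$\Pi\gamma-\chi_j=c_1\big(\Pi w(t)-\psi_j(t)\big)+c_2(|w|-1)\psi_{j+1}(t)\tag{3.11}$$
has norm $O(\Delta_j)$ and derivative $O(\nu\Delta_j)$.

Let $s,t\in[s_j,s_{j+1}+1]$ and $\xi=\min\{1,\nu|t-s|\}$. The second estimate in (3.6), applied to $\psi_j$ and $\psi_{j+1}$, gives
$$|\chi_j(t)-\chi_j(s)|^2\ge\frac c4\xi^2\sum_{i=1}^2\big(c_i(t)^2+c_i(s)^2\big).$$
The increment of (3.11) between $s$ and $t$ is $O(\Delta_j\xi)$. So, if $\eta$ is small enough,
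$$|\gamma(t)-\gamma(s)|\ge c'\xi.$$
On the other hand, (3.10) and $\langle b,\gamma'\rangle=0$ give
$$|b(t)-b(s)|=O(\xi/N),\qquad|\langle b(s),\gamma(t)-\gamma(s)\rangle|=O(\xi^2/N).$$
For the last estimate, use Taylor's formula when $\xi<1$ and boundedness when $\xi=1$.

If $b(t)\ne0$, then $t\in\Theta_j$. By (3.11), for small $\eta$ we then have $\langle\gamma(t),\psi_m(t)\rangle\ge1/2$ for $m=j$ or $m=j+1$. Also $|\gamma(t)|\le3/2$. Thus $\gamma(t)$ is at distance at least $1/4$ from $V_j\setminus\Omega_j$.

Consequently, the field equal to $b(t)$ at $\gamma(t)$ and to $0$ on $V_j\setminus\Omega_j$ is well defined. It satisfies the hypotheses of Lemma 2.5 with $M=O(1/N)$. We obtain $G_j$ satisfying (3.7) and
$$\nabla G_j(\gamma(t))=b(t).$$

**Step 4: the discrete orbit follows $\gamma$.** The recursion (3.8) splits along $V_j$ and $V_j^\perp$. On $V_j$ put $F(y)=A(y+\nabla G_j(y))$. Then $F(0)=0$, $\operatorname{Lip}F=O(\nu)$ and $\gamma'=-F(\gamma)$.

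Write $\bar p_n=P_jp_n$, $\bar q_n=P_jq_n$ and $\epsilon_n=\alpha_n+\nu^2h_nr_n$. From $\bar q_n+r_nF(\bar q_n)=\bar p_n$ we get $|\bar q_n-\bar p_n|=O(\nu r_n|\bar p_n|)$. Therefore
$$\bar p_{n+1}=\bar p_n-h_nF(\bar p_n)+O\big(\epsilon_n(1+|\bar p_n|)\big).$$
By (3.10) and $h_n\le r_n$,
$$\gamma(t_{n+1})=\gamma(t_n)-h_nF(\gamma(t_n))+O(\epsilon_n).$$
Because $A$ is skew, $I-h_nA$ has norm $1+O(\epsilon_n)$ on $V_j$. Also $\operatorname{Lip}(A\nabla G_j)=O(\nu/N)=O(1/\ell)$. Hence $\mathcal E_n=|\bar p_n-\gamma(t_n)|$ satisfies
$$\mathcal E_{n+1}\le\big(1+O(h_n/\ell+\epsilon_n)\big)\mathcal E_n+O(\epsilon_n).$$
We have $\mathcal E_{n_j}=0$, since $t_{n_j}$ lies in the first third of the stage. Over the stage, $\sum h_n\le2\ell$ and $\sum\epsilon_n=\sigma_j$. The discrete Gronwall inequality gives
$$|\bar p_n-\gamma(t_n)|=O(\sigma_j),\quad n_j\le n\le n_{j+1}.\tag{3.12}$$

On $V_j^\perp$ the resolvent is $(I+r_nA)^{-1}$, which has norm at most $1$. So, with $Q=I-P_j$,
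$$|Qq_n|\le|Qp_n|\quad(n_j\le n<n_{j+1}),\qquad|Qp_n|\le|Qp_{n_j}|+\sigma_j\quad(n_j\le n\le n_{j+1}).$$
The components in $Y_m$ for $m>j+1$ remain zero.

At $t=t_{n_{j+1}}$ we have $\gamma(t)=|w|\psi_{j+1}(t)$. Since $\Delta_j^2=|w-\psi_j(t_{n_j})|^2+|Qp_{n_j}|^2$, we conclude that
$$\Delta_{j+1}\le\big((|w|-1)^2+|Qp_{n_j}|^2\big)^{1/2}+O(\sigma_j)\le\Delta_j+O(\sigma_j).$$
The coefficient of $\Delta_j$ is exactly $1$ because $\gamma$ was started at the actual point $w$. By (3.5) and (3.9), $\Delta_j=O(1/K)$ uniformly in $j$. For large $K$ this is less than $\eta$, so the induction continues through all stages. The same estimates and (3.11) give
$$|\Pi q_n-\chi_j(t_n)|=O(1/K),\quad n_j\le n<n_{j+1}.\tag{3.13}$$

**Step 5: different stages do not interact.** Let $n_j\le n<n_{j+1}$ and $l\ne j$. We show that $P_lq_n\notin\Omega_l$.

Take $m\in\{l,l+1\}$ and $t\in\Theta_l$. By (3.13),
$$\langle P_lq_n,\psi_m(t)\rangle=\langle\chi_j(t_n),\psi_m(t)\rangle+O(1/K).$$
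The inner product on the right vanishes unless $m\in\{j,j+1\}$. In that case $t,t_n\in[0,s_{m+1}]$, $|t-t_n|\ge\ell_l/3$ and $\nu_m\ge\nu_l/2$. So (3.6) bounds it by $6\pi/N_l=O(1/K)$. For large $K$ the left side is therefore less than $1/4$, as required.

For $n<n_0$, the same argument with (3.9) shows that $P_lq_n\notin\Omega_l$ for every $l$. In view of (3.7), we have proved that
$$q_n+r_nA\Big(q_n+\sum_l\nabla G_l(P_lq_n)\Big)=p_n,\quad\forall n\in\mathbb Z_+.\tag{3.14}$$

**Step 6: the norm.** Identify $\mathbb R\oplus Y$ with $\ell_2$, and extend $A$ by zero on $\mathbb R$. Put
$$\Phi_j(s,y)=s^2G_j(P_jy/s)\quad(s\ne0),\qquad\Phi_j(0,y)=0.$$
For $s\ne0$ we have $\nabla\Phi_j(s,y)=s\Psi_j(P_jy/s)$, where
$$\Psi_j(z)=\big(2G_j(z)-\langle\nabla G_j(z),z\rangle,\ \nabla G_j(z)\big).$$
By (3.7), $\Psi_j$ vanishes for $|z|\ge2$, and both its supremum norm and its Lipschitz constant are $O(1/N_j)$.

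On $\mathbb R\times V_j$, the partial derivatives of $s\Psi_j(y/s)$ are $\Psi_j(z)-D\Psi_j(z)z$ and $D\Psi_j(z)$ almost everywhere, where $z=y/s$. Both are $O(1/N_j)$. At $s=0$ the function $\Phi_j$ has gradient zero, and the gradient is continuous there. Hence $\operatorname{Lip}(\nabla\Phi_j)=O(1/N_j)$.

By (3.5), $\Phi=\sum_j\Phi_j$ is differentiable, with $\operatorname{Lip}(\nabla\Phi)\le\varepsilon$ when $K$ is large. Moreover $\Phi(ax)=a^2\Phi(x)$ for all real $a$. Define
$$\|x\|^2=|x|^2+2\Phi(x).$$
This function is even, convex and homogeneous of degree two, and it lies between $(1-\varepsilon)|x|^2$ and $(1+\varepsilon)|x|^2$. So $\|\cdot\|$ is a norm. It is uniformly convex and uniformly smooth, because
$$2(1-\varepsilon)|y|^2\le\|x+y\|^2+\|x-y\|^2-2\|x\|^2\le2(1+\varepsilon)|y|^2.$$

The duality mapping is $J=I+\nabla\Phi$. Each $\nabla\Phi_j$ depends continuously on finitely many coordinates, and $\sum\nabla\Phi_j$ converges uniformly on bounded sets. Thus $\nabla\Phi$ maps weakly convergent sequences to norm convergent ones, and $J$ is weakly sequentially continuous. This proves (1).

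Take $x_0=(1,p_0)$. The $Y$-component of $J(1,q)$ is $q+\sum_l\nabla G_l(P_lq)$. Comparing (3.14) with (3.3), we see that algorithm (1.2) generates
$$u_n=(1,q_n),\qquad x_n=(1,p_n).$$

At $n=n_j$, the $Z$-component of $x_n$ has norm at most $\Delta_j$, which is at most $1/10$ for large $K$. On the other hand, for each $k$ there is $n$ with $\tau_k\le t_n\le\tau_k+1$. This time lies in a central stage, and $c_3(t_n)=\sin\frac14+O(1/K)$. Since $e(t)$ is orthogonal to $w(t)$, the $Z$-component of $\gamma(t_n)$ has norm at least $|w|c_3(t_n)$. By (3.12), the $Z$-component of $x_n$ then has norm at least $1/5$ for large $K$. As $Z$ is two-dimensional, $\{x_n\}$ does not converge weakly. □

Call a parameter sequence $\{(\alpha_n,\beta_n,r_n)\}$ *universal* if (1.2) converges weakly to a point of $EP(f)$ for all $E,C,f$ as in Theorem 3.1 with $J$ weakly sequentially continuous, and for all $x_0\in C$.

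**Corollary 3.3.**

(1) *If $\sup r_n<\infty$ and $\sum\alpha_n<\infty$, the parameters are universal if and only if (B1) holds.*

(2) *If (B1) holds for a given partition, the parameters are universal if and only if (B2) holds for it.*

(3) *If $\liminf r_n>0$, the parameters are universal if and only if $\sum(1-\beta_n)=\infty$ and $\sum_{n\in I_j}\alpha_n\to0$. Here $\{I_j\}$ is any partition into consecutive finite intervals with $1\le\sum_{n\in I_j}(1-\beta_n)\le2$.*

*Proof.* Summability of $\{\alpha_n\}$ implies (B2) for every partition. So (1) follows from Theorems 3.1 and 3.2.

Sufficiency in (2) is Theorem 3.1. For necessity, take $E=C=\mathbb R$, $f(v,w)=v(w-v)$ and $x_0=1$. Then $EP(f)=\{0\}$, $u_n=x_n/(1+r_n)$ and $0\le x_n\le1$. Also
$$x_{n+1}-x_n\ge\alpha_n(1-x_n)-\lambda_n\rho_nx_n.$$
Let $\varepsilon_j=\sup\{x_n:n\ge\min I_j\}$. Summing over $I_j$ gives $(1-\varepsilon_j)\sum_{n\in I_j}\alpha_n\le(1+L)\varepsilon_j$. Hence $x_n\to0$ implies (B2).

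In (3) we have $\inf\rho_n>0$. If $\sum\lambda_n<\infty$, Theorem 3.2(a) applies. Otherwise partitions of the stated kind exist, each satisfies (B1), and (2) applies. □

**Remark 3.1.** The space in Theorem 3.2(b) depends on the parameters. We do not characterize the universal parameters in the remaining case, where (B1) fails, $\sum\lambda_n\rho_n=\infty$, and either $\{r_n\}$ is unbounded or $\sum\alpha_n=\infty$.

## 4 Examples

The examples below show what the block conditions allow and what they exclude.

**Example 4.1.** Let $\alpha_n=0$ and $\beta_n=1/2$. Let $r_n=1$ for even $n$, and let $r_n>0$ be arbitrary for odd $n$. Blocks of length two satisfy (B1), so these parameters are universal even if $\liminf r_n=0$.

Next let $r_n=1$, $\beta_n=n/(n+1)$ and $\alpha_n=1/((n+2)\log(n+3))$. Then $\sum\lambda_n=\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n\to0$, so (B1) and (B2) hold. The first two conditions in (1.3) fail, yet $x_n\to Rx_0$ strongly for every problem covered by Theorem 3.1.

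**Example 4.2.** Let $\alpha_n=\beta_n=0$ and $r_n\to0$, for instance $r_n=1/\log(n+2)$. On blocks with $\sum\rho_n\le L$ we have $\sum\rho_n^2\le L\max\rho_n\to0$. So (B1) fails and Theorem 3.2 applies.

In the resulting space, $v_n=Jx_n$ satisfies
$$J^{-1}v_{n+1}+r_nAv_{n+1}=J^{-1}v_n.$$
This is the proximal point algorithm of [8] in $E^*$ for the maximal monotone operator $A$. Since $E$ is reflexive and $J$ is a weakly sequentially continuous bijection, $J^{-1}$ is weakly sequentially continuous too. Therefore $\{v_n\}$ does not converge weakly to a zero of $A$, although $\sum r_n^2$ may diverge.

Failure can occur even when $r_n=1$ on a set of density one. Take $r_n=1/k$ for $2^k\le n<2^k+k^2$ with $k\ge4$, and $r_n=1$ otherwise. For large $k$, any partition with $\sum_{I_j}\rho_n\le L$ has a block inside the $k$th exceptional run. On that block $\sum\rho_n^2\le L/k$, so (B1) fails.

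**Example 4.3.** Boundedness of $\{r_n\}$ cannot be omitted from Corollary 3.3(1). Let $\alpha_n=\beta_n=0$. For $j=1,2,\dots$ in turn, use one step of size $j$ followed by $j^2$ steps of size $1/j$. Condition (B1) fails as in Example 4.2.

Consider any problem covered by Theorem 3.1. Let $k$ be the index that begins the $j$th group, and put $q_j=u_k=x_{k+1}$ and $g_j=(x_k-u_k)/j$. By (3.1), $\sum\phi(x_n,u_n)<\infty$, so $j\|g_j\|\to0$. Summing Lemma 2.4(1) over the small steps gives
$$\phi(x_n,q_j)\le Mj\|g_j\|\to0,\quad k+1\le n\le k+1+j^2.$$
By Lemmas 2.1 and 2.4(2), all weak cluster points of $\{Jx_n\}$ lie in $J(EP(f))$. The rest of Step 2 in the proof of Theorem 3.1 applies unchanged, so these parameters are universal.
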